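# Adaptive tail estimation under a shape condition: oracle risk, honest intervals and the range of extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for choosing the number $k$ of order statistics in the Hill estimator either require an exact second-order expansion of the tail, or lose a factor that grows with the sample size $n$. We show that this loss disappears under a condition that involves no rate of convergence: above a given quantile level, the von Mises function is convex or concave on the logarithmic scale. For independent data with such a regularly varying tail, an explicit rule attains the risk of the best $k$ in the scanned range, up to a universal constant and in finite samples. The loss function is the squared relative error truncated at one. If convexity is weakened to monotonicity, every estimator loses a factor $\log n$.

The same condition yields finite-sample confidence intervals for quantiles beyond the data, with no bound on the bias as an input. Their length is optimal up to constants at each individual distribution. This holds when the slope of the log-quantile function is bounded above and below, the oracle $k^*$ is large and interior to the grid, and the level $p\le 1/n$ satisfies $\log(k^*/(np))\le\sqrt{k^*}$.

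Finally, we determine how far one can extrapolate. Over the regularly varying laws whose log-quantile function has an ultimately monotone $r$th derivative, $r\ge2$, the upper $p_n$-quantile, $p_n\le1/n$, can be estimated consistently if and only if $\log(1/(np_n))=O((\log n)^{1-1/r})$.

**Keywords:** Heavy tails; Hill estimator; Oracle inequality; Shape constraints; Extreme quantiles.

## 1 Introduction

Extreme value theory draws conclusions about the tail of a distribution $F$ from the largest values $X_{(1)}\ge X_{(2)}\ge\dots$ of an independent sample of size $n$. We take the observations to be positive. The basic assumption for heavy tails is regular variation: for some tail index $\gamma>0$ and all $x>0$,
$$\bar F(tx)/\bar F(t)\to x^{-1/\gamma}\qquad(t\to\infty).\tag{1.1}$$
The standard estimator of $\gamma$ is that of Hill (1975),
$$\hat\gamma(k)=\frac1k\sum_{i=1}^k\log\bigl(X_{(i)}/X_{(k+1)}\bigr).$$
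It is mostly used to extrapolate the quantile function $Q(t)=F^{\leftarrow}(1-1/t)$ beyond the data (Weissman, 1978). Both tasks depend heavily on $k$; see Belzile & Davison (2026) for a review of the methods for choosing it.

When $Q$ is smooth, the bias is governed by the von Mises function $b(t)=tQ'(t)/Q(t)-\gamma$. If $b(t)\sim ct^\rho$ with $c\neq0$ and $\rho<0$, the optimal $k$ can be estimated asymptotically (Hall & Welsh, 1985; Drees & Kaufmann, 1998). If one only assumes $|b(t)|\le ct^\rho$, the best rate for known $\rho$ is $n^{-|\rho|/(1+2|\rho|)}$ (Hall & Welsh, 1984). Adaptation to $\rho$ then costs a power of $\log\log n$, even for bounds in probability (Carpentier & Kim, 2015; Boucheron & Thomas, 2015). See also Grama & Spokoiny (2008).

Our starting point is the work of Lederer, Sabourin & Taheri (2025), who ask what can be guaranteed with no assumption on the rate of convergence in (1.1). Their rule scans a small grid of values of $k$ and is calibrated by exact quantiles of a known distribution. Their guarantee holds under (1.1) alone, but it has three limitations. The benchmark is an upper bound on the error, rather than the risk of the best $k$. A factor $\sqrt{\log\log n}$ is lost. And the bound involves an unknown oracle, so it gives the user no error bar; the authors conjecture that this oracle cannot be bounded from below without further assumptions.

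We show that one qualitative assumption removes the first two limitations, and removes the third for extreme quantiles. The assumption is that $s\mapsto b(e^s)$ is convex or concave above a given level. It neither implies nor follows from a bound $|b(t)|\le ct^\rho$, and it allows $b$ to vanish arbitrarily slowly. Our results are as follows.

1. A rule with no constant to calibrate matches the true risk of the best $k$ in the scanned range, for truncated squared error, up to a universal factor (Theorem 1). Monotonicity of $b$ would not suffice (Proposition 1).
2. A quantile beyond the data lies between a linear and a quadratic extrapolation of the Pareto quantile plot. This gives intervals with finite-sample coverage (Theorem 2).
3. Under the restrictions listed in the abstract, the estimator and the intervals are optimal up to constants at each distribution, in comparison with arbitrary procedures (Theorems 3 and 4).
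4. For each order $r\ge2$ of the shape condition, and for tails in a Hardy field, we find the exact range of levels to which consistent extrapolation is possible (Theorem 5).

Several ingredients come from elsewhere. The grid and the calibration by exact quantiles follow Lederer et al. (2025). Comparing only neighbouring estimates is the idea behind the quasi-optimality criterion for inverse problems (Bauer & Reiß, 2008), and Guillou & Hall (2001) select $k$ by a test for bias. In regression, it is known that shape constraints permit honest adaptive inference (Dümbgen, 2003; Cai, Low & Xia, 2013). Optimality at an individual distribution is understood as in Cai, Low & Xia (2013) and Cai & Low (2015). Earlier work on quantiles is discussed in Section 4.1.

Section 2 introduces the condition and the rule. Section 3 treats the Hill estimator, and Section 4 treats extreme quantiles and lower bounds. The longer proofs are in the Appendix.

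## 2 Validation under a shape condition

### 2.1 The condition

We work with the log-quantile function $\phi(s)=\log Q(e^s)$, $s>0$, for which $\phi'(s)=\gamma+b(e^s)$. Fix an integer $r\ge2$ and a level $\underline s\ge0$. The main case is $r=2$.

**Condition 1 (Shape of order $r$).** On $(\underline s,\infty)$, the function $\phi$ is $r-1$ times differentiable and $\phi^{(r-1)}$ is convex or concave. Its right derivative $\phi^{(r)}$ tends to $0$ at infinity.

Under this condition $\phi^{(r)}$ has a constant sign, and $g=|\phi^{(r)}|$ is non-increasing. For $s>\underline s$ and $d>0$ put
$$\Delta_d^r\phi(s)=\sum_{i=0}^r(-1)^i\binom ri\phi\bigl(s+(r-i)d\bigr)=\int_{[0,d]^r}\phi^{(r)}(s+v_1+\dots+v_r)\,dv .$$
Since $v_1+\dots+v_r\le rd/2$ on half of the cube,
$$\tfrac12d^r\,g(s+rd/2)\le|\Delta_d^r\phi(s)|\le d^r\,g(s).\tag{2.1}$$

**Lemma 1 (Consequences of regular variation).** Let (1.1) hold, and let $\phi^{(r-1)}$ be convex or concave on $(\underline s,\infty)$. Then Condition 1 holds, $\phi'(s)\to\gamma$, and $g(s)=o(s^{1-r})$.

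*Proof.* By (1.1), $\phi(s)=\gamma s+o(s)$. The monotone function $\phi^{(r)}$ must therefore tend to $0$, since otherwise $|\phi|$ would grow at least like $s^r$. Each lower derivative is in turn ultimately monotone, so $\phi'$ has a limit, which must be $\gamma$. Finally $\Delta_d^r\phi(d)=o(d)$ as $d\to\infty$, and (2.1) gives the last claim. $\square$

**Remark 1 (Examples).** Condition 1 holds with $\underline s=0$ and every $r$ when $\phi'$ is completely monotone. This covers:

- the Burr laws, including the generalized Pareto and log-logistic laws, where $\phi'(s)=\gamma/(1-e^{-cs})$;
- the Fréchet laws, where $\phi'(s)=\gamma\int_0^1(1-e^{-s})^{-a}\,da$;
- the "Hill horror" laws $Q(t)=t^\gamma(\log t)^c$ with $c>0$, where $\phi'(s)=\gamma+c/s$.

A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its elements have ultimately constant sign. So if (1.1) holds and $\phi$ lies in a Hardy field, then for every $r$ Condition 1 holds for some $\underline s$. This applies to every tail built from algebraic operations, $\exp$, $\log$ and indefinite integration, because such functions are definable in an o-minimal structure (Speissegger, 1999). Examples are the Student, log-gamma and shifted Fréchet laws. Oscillating tails, such as the counter-example of Lederer et al. (2025), are excluded.

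### 2.2 The rule

We use the dyadic grid $\mathcal K=\{1,2,4,\dots,K\}$, which must stay in the region where the shape is assumed.

**Condition 2 (Grid).** $K=2^J$ with $J\ge2r$, and $K\le ne^{-\underline s}/2$.

If $K$ is the largest power of two below $n/\log n$, then Condition 2 holds for all large $n$, whatever $\underline s$ is.

Write $\log X_{(i)}=\phi(Y_{(i)})$, where the $Y_{(i)}$ are the decreasing order statistics of a standard exponential sample. Set
$$y_j=\log X_{(2^j)},\quad T_j=Y_{(2^j)},\quad\tau_j=T_j-T_{j+1},\quad s_j=\log(n/2^j),\quad\lambda=\log2 .$$
By Rényi's representation, $Y_{(i)}=\sum_{m=i}^nE_m/m$ with independent standard exponential $E_m$. Hence $\tau_0,\dots,\tau_{j-1}$ are independent of each other and of $\mathcal F_j=\sigma(Y_{(i)}:i\ge2^j)$. Moreover $e^{-\tau_j}\sim\mathrm{Beta}(2^j,2^j)$ and $e^{-T_j}\sim\mathrm{Beta}(2^j,n-2^j+1)$.

For $r\le j\le J-r$ define
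$$D_j=\sum_{i=0}^r(-1)^i\binom ri y_{j+i},\qquad A_j=y_j-y_{j+r}.$$
Let $N_j$ be the ratio $|D_j|/A_j$ computed with the $T_i$ in place of the $y_i$. Its law is that of $|D_j|/A_j$ for Pareto data, and it depends only on $j$ and $r$. Let $V_j$ be the $4/5$-quantile of this law. We say that level $j$ is *accepted* if
$$|D_j|\le\bigl(V_j+2^{-j/2}\bigr)A_j.\tag{2.2}$$
Let $\hat\jmath$ be the largest accepted level, with $\hat\jmath=r$ if there is none, and put $\hat k=2^{\hat\jmath}-1$.

For $r=2$, the rule starts from the largest $k$ and moves down until three consecutive grid points of the Pareto quantile plot look collinear. The test statistic is then a function of the estimator of Pickands (1975) applied to $\log X$. Because the scan runs downwards, $\{\hat\jmath=j\}\in\mathcal F_j$. The selection therefore does not affect the law of the spacings above the selected threshold.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\eta_j=\max_{j\le i<j+r}|\tau_i-\lambda|$ and $\mathcal A=\{T_J>\underline s\}$.

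**Lemma 2 (Grid spacings).** The following hold, with $C$ depending only on $r$.

(a) $\|T_j-s_j\|_2+\|\tau_j-\lambda\|_6\le C2^{-j/2}$, and $\|1/\tau_j\|_6\le C$ for $j\ge3$.

(b) For each $\varepsilon>0$, $\mathbb P(\eta_j\le\varepsilon2^{-j/2})$ is bounded away from $0$, uniformly in $j$ and $n$.

(c) $\|N_j\|_6+V_j\le C2^{-j/2}$.

(d) Under Condition 2, $\mathbb P(\mathcal A^c)\le e^{-K/4}$.

*Proof.* (a) The means of $T_j$ and $\tau_j$ are within $2^{-j}$ of $s_j$ and $\lambda$, and Rosenthal's inequality bounds the centred moments. Also $2^{j+1}\tau_j$ dominates a Gamma variable of shape $2^j$, which gives the inverse moment when $2^j\ge8$.

(b) The variables $2^{j/2}(\tau_j-\lambda)$ are independent, each has a positive density near $0$, and they converge in law to a centred normal variable.

(c) The numerator of $N_j$ is $|\sum_{i<r}(-1)^i\binom{r-1}i\tau_{j+i}|$, and the denominator is $\sum_{i<r}\tau_{j+i}$. So $N_j\le2^r$ always, and $N_j\le2^r\eta_j$ when $\eta_j\le1/4$. Thus $N_j\le2^{r+2}\eta_j$. Apply (a) and Markov's inequality.

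(d) This is Chernoff's bound for a binomial variable with mean $ne^{-\underline s}\ge2K$. $\square$

## 3 Guarantees for the Hill estimator

In this section $r=2$. The risk of an estimator $\tilde\gamma$ is
$$\mathcal R(\tilde\gamma)=\mathbb E\min\bigl\{1,(\tilde\gamma/\gamma-1)^2\bigr\}.$$

**Theorem 1 (Oracle inequality).** There is a universal constant $C$ such that, under (1.1) and Conditions 1 and 2 with $r=2$,
$$\mathcal R\bigl(\hat\gamma(\hat k)\bigr)\le C\min_{1\le k<K}\mathcal R\bigl(\hat\gamma(k)\bigr).$$
If $\underline s=0$ and $K>n/4$, the minimum may be taken over all $1\le k<n$.

The idea is that the sum of the bias and the standard deviation is essentially convex in $\log k$. Its minimum is located by a condition on the derivative of the bias, and this derivative, unlike the bias itself, can be observed.

*Proof.* Put $\beta(s)=\gamma^{-1}\int_s^\infty g$ and $\bar\beta=\min(1,\beta)$. By Lemma 1, $\phi'=\gamma(1\pm\beta)$ on $(\underline s,\infty)$ with a fixed sign, and $\beta$ is convex and non-increasing. Also $\phi'>0$ there: either $\phi'\ge\gamma$, or $\phi'$ is concave, non-negative and not identically zero.

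Condition on $(Y_{(i)})_{i>k}$, and suppose that $t=Y_{(k+1)}>\underline s$. With independent standard exponential $E_i'$,
$$\frac{\hat\gamma(k)}\gamma\overset d=Z_k\pm M_k,\qquad Z_k=\frac1k\sum_{i\le k}E_i',\qquad M_k=\frac1k\sum_{i\le k}\int_0^{E_i'}\beta(t+v)\,dv.\tag{3.1}$$
Since $0\le M_k\le\beta(t)Z_k$, we obtain on $\{T_j>\underline s\}$, for $j\ge1$,
$$\mathbb E\bigl[(\hat\gamma(2^j-1)/\gamma-1)^2\mid\mathcal F_j\bigr]\le4\bigl(2^{-j}+\beta(T_j)^2\bigr).\tag{3.2}$$
As $\{\hat\jmath=j\}\cap\mathcal A\in\mathcal F_j$, it follows that
$$\mathcal R(\hat\gamma(\hat k))\le4\,\mathbb E\bigl[(2^{-\hat\jmath}+\bar\beta(T_{\hat\jmath})^2)\mathbf 1_{\mathcal A}\bigr]+e^{-K/4}.\tag{3.3}$$

We work on $\mathcal A$. Let $\theta_j$ be the mean of $\phi'$ over $[T_{j+1},T_j]$, so that $y_j-y_{j+1}=\theta_j\tau_j$. For positive $x,x'$ we have $|x-x'|/(x+x')=\tanh(\frac12|\log(x/x')|)$. The function $\tanh$ is increasing and subadditive on $[0,\infty)$. Therefore
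$$\Bigl|\frac{|D_j|}{A_j}-d_j\Bigr|\le N_j,\qquad\text{where }d_j=\frac{|\theta_j-\theta_{j+1}|}{\theta_j+\theta_{j+1}}.\tag{3.4}$$
Fix $2\le l\le J$ and put $R_l=2^{-l}+\mathbb E[\bar\beta(T_l)^2\mathbf 1_{\mathcal A}]$.

*Step 1: the variance term.* Condition on $\mathcal F_l$ and let $u=\beta(T_l)$. If $u\ge1/2$, then $2^{-\hat\jmath}\le4\bar\beta(T_l)^2$. Otherwise let $m$ be the largest integer with $m\le l-2$ and $2^{-m/2}\ge u$. Then $2^{-m}\le4(2^{-l}+u^2)$.

For $2\le j\le m$, the interval $[T_{j+2},T_j]$ lies to the right of $T_l$, so $d_j\le u/(2-2u)\le2^{-j/2}$. By (3.4), level $j$ is accepted whenever $N_j\le V_j$. The variables $N_m,N_{m-2},\dots$ are independent of each other and of $\mathcal F_l$. Hence $\mathbb P(\hat\jmath<m-2i\mid\mathcal F_l)\le5^{-i-1}$ for $i\ge0$, and
$$\mathbb E[2^{-\hat\jmath}\mid\mathcal F_l]\le2^{-m}\Bigl(1+\sum_{i\ge0}(4/5)^{i+1}\Bigr)=5\cdot2^{-m}.$$
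Altogether, $\mathbb E[2^{-\hat\jmath}\mathbf 1_{\mathcal A}]\le20R_l$.

*Step 2: the bias term.* If $\hat\jmath\le l$, then $\beta(T_{\hat\jmath})\le\beta(T_l)$. For $l<j\le J-2$ put
$$e_j=N_j+V_j+2^{-j/2},\qquad G_j=8e_j\,\frac{T_l-T_{j+2}}{\tau_{j+1}}\ \ge\ 8e_j .$$
Suppose that $\hat\jmath=j>l$ and $G_j\le1/2$. Level $j$ is then accepted, so $d_j\le e_j\le1/2$. Let $u_i$ be the mean of $\beta$ over $[T_{i+1},T_i]$. From $u_{j+1}-u_j\le d_j(2+u_j+u_{j+1})$ we get
$$u_{j+1}-u_j\le4e_j(1+u_j).$$
By convexity there is $\kappa\ge0$ such that $\beta(s)\ge\beta(T_{j+1})-\kappa(s-T_{j+1})$ for all $s>\underline s$. Average this inequality over $[T_{j+2},T_{j+1}]$, and also evaluate it at $T_l$. Since $u_j\le\beta(T_{j+1})$, this gives
$$\kappa\tau_{j+1}/2\le u_{j+1}-u_j,\qquad u_j\le\beta(T_l)+\kappa(T_l-T_{j+1}).$$
Hence $u_j\le\beta(T_l)+G_j(1+u_j)$, and so $\beta(T_j)\le u_j\le2\beta(T_l)+2G_j$.

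It follows that $\bar\beta(T_j)\le2\bar\beta(T_l)+2G_j$, and this inequality is trivial when $G_j>1/2$. By Hölder's inequality and Lemma 2, $\|G_j\|_2\le C(j-l+2)2^{-j/2}$. Therefore
$$\mathbb E[\bar\beta(T_{\hat\jmath})^2\mathbf 1_{\mathcal A}]\le8\,\mathbb E[\bar\beta(T_l)^2\mathbf 1_{\mathcal A}]+8\sum_{j>l}\mathbb EG_j^2\le CR_l .$$
With (3.3), we have shown that $\mathcal R(\hat\gamma(\hat k))\le CR_l$ for every $2\le l\le J$.

*Step 3: comparison with the true risk.* Fix $k$ in the range of the minimum. In (3.1), consider the event that $\pm(Z_k-1)\ge k^{-1/2}/2$, with the same sign as there, and that at least half of the $E'_i$ exceed $1/4$. Its probability is positive for each $k$. It also has a positive limit, by the central limit theorem and because $e^{-1/4}>1/2$. On this event the relative error is at least $k^{-1/2}/2+\beta(t+1/4)/8$. As $\mathbb P(\mathcal A)\ge1/2$,
$$\mathcal R(\hat\gamma(k))\ge c\Bigl(k^{-1}+\mathbb E\bigl[\bar\beta(Y_{(k+1)}+1/4)^2\mathbf 1_{\mathcal A}\bigr]\Bigr).$$
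If $k\le6$, this is bounded below and there is nothing to prove. Otherwise let $l\ge2$ be the largest integer with $2^{l+1}\le\min(k+1,K)$. Then $2^{-l}\le8/k$ and $T_l\ge Y_{(k+1)}+\tau_l$. By Lemma 2(a), $\mathbb P(\tau_l<1/4)\le C2^{-l}$. Hence $R_l\le C\,\mathcal R(\hat\gamma(k))$. $\square$

The truncation of the loss matters only when $b$ is large. If $\underline s=0$ and $|b|\le\Lambda\gamma$ with $\Lambda\ge1$, then $\beta\le\Lambda\bar\beta$. The same proof then bounds the untruncated mean squared relative error, with constant $C\Lambda^2$.

By Lemma 2(a), $\mathbb P(T_{l-1}<s_l)\le C2^{-l}$. So (3.2) gives, for $2\le l\le J$,
$$\mathcal R\bigl(\hat\gamma(2^{l-1}-1)\bigr)\le C\bigl(2^{-l}+\beta(s_l)^2\bigr).\tag{3.5}$$

**Corollary 1 (No price for adaptation).** In the setting of Theorem 1, suppose that $|b(t)|\le C_0\gamma t^\rho$ for $t>e^{\underline s}$, where $C_0>0$ and $\rho<0$. Then, with a universal constant $C$,
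$$\mathcal R(\hat\gamma(\hat k))\le C\Bigl(K^{-1}+C_0^{2/(1+2|\rho|)}\,n^{-2|\rho|/(1+2|\rho|)}\Bigr).$$

*Proof.* Let $k_\rho=(n^{2|\rho|}/C_0^2)^{1/(1+2|\rho|)}$. The claim is trivial if $k_\rho<4$. Otherwise apply Theorem 1 and (3.5), with $2^l$ the largest power of two not exceeding $\min(K,k_\rho)$. $\square$

For $K$ of order $n/\log n$, this is the rate available when $\rho$ is known. The next result shows that Theorem 1 fails if $b$ is only monotone. Its proof, in Appendix A.1, is the argument of Lepski (1990) and Brown & Low (1996).

**Proposition 1 (Monotonicity is not enough).** There is $c>0$ such that, for every large $n$, there are two laws satisfying (1.1), with $\phi$ concave on $(0,\infty)$, for which the following holds. Every estimator $\tilde\gamma$ satisfies, under at least one of them,
$$\mathcal R(\tilde\gamma)\ge c\log n\cdot\min_{k<n}\mathcal R(\hat\gamma(k)).$$

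Both laws are exactly Pareto above some level. So a uniform finite-sample result also needs some information about $\underline s$, as supplied by Condition 2.

## 4 Guarantees for extreme quantiles

### 4.1 Existing results

The usual intervals for $Q(1/p)$ assume that $k$ has been chosen to make the bias negligible. Sasaki & Wang (2022) obtain uniform coverage over classes with a prescribed bound on the bias. Müller & Wang (2017) keep $k$ fixed, so their intervals do not shrink on the logarithmic scale. Carpentier & Kim (2014) study the obstacles to honest adaptive intervals for the tail index.

Quadratic extrapolation of the quantile plot was proposed by Breiman, Stone & Kooperberg (1990), and Lam & Mottet (2017) derive worst-case tail bounds from convexity of the density. The range of particular extrapolation formulas is studied by de Valk (2016) and Albert, Dutfoy & Girard (2020). With no assumption on the tail, even the law of the sample maximum cannot be estimated consistently (Beirlant & Devroye, 1999; Novak, 2009).

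### 4.2 Honest intervals

We return to a general $r\ge2$. The construction rests on the classical remainder formula for polynomial interpolation.

**Lemma 3 (Bracketing).** Assume Condition 1 and let $\underline s<t_0<\dots<t_r$. Let $\Pi$ be the polynomial of degree at most $r$ that interpolates $\phi$ at $t_0,\dots,t_r$. Let $\tilde\Pi$ be the one of degree at most $r-1$ that interpolates $\phi$ at $t_1,\dots,t_r$. For every $x\ge t_0$, the value $\phi(x)$ lies between $\tilde\Pi(x)$ and $\Pi(x)$, and
$$|\Pi(x)-\tilde\Pi(x)|\le\frac{g(t_0)}{r!}\prod_{i=1}^r|x-t_i|.$$

*Proof.* We may assume that $x$ is not a node. Let $f(x)$ be the divided difference $\phi[x,t_1,\dots,t_r]$. Newton's formula gives
$$\phi(x)-\tilde\Pi(x)=f(x)\prod_{i=1}^r(x-t_i),\qquad\Pi(x)-\tilde\Pi(x)=f(t_0)\prod_{i=1}^r(x-t_i).$$
By the Hermite–Genocchi formula, $r!f(x)$ is the mean of $\phi^{(r)}(w_0x+\sum_{i\geq1}w_it_i)$ for $w$ uniform on the simplex. Hence $f(x)$ lies between $0$ and $f(t_0)$, and $r!|f(t_0)|\le g(t_0)$. $\square$

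The values $y_j=\phi(T_j)$ are observed exactly. Only the nodes $T_j$ are unknown, and their law is explicit. Fix $\delta\in(0,1)$. Let $\mathcal T_j$ be the equal-tailed interval that contains $T_j$ with probability $1-\delta/(2j^2)$. Let $\mathcal S_j$ be the one that contains $\tau_j$ with probability $1-\delta/(2r)$. Both are given by Beta quantiles.

Call $t=(t_0,\dots,t_r)$ *admissible* if $t_0\in\mathcal T_{\hat\jmath}$ and $t_i-t_{i-1}\in\mathcal S_{\hat\jmath-i}$ for $1\le i\le r$. Let $P_t$ be the interpolation polynomial through the points $(t_i,y_{\hat\jmath-i})$, $0\le i\le r$. Let $\tilde P_t$ be the one through the points with $1\le i\le r$.

For $x=\log(1/p)$, define $I(p)$ as the smallest interval containing $P_t(x)$ and $\tilde P_t(x)$ for all admissible $t$. If $x<\max\mathcal T_{\hat\jmath}$, set $I(p)=\mathbb R$ instead.

**Theorem 2 (Finite-sample coverage).** Under Conditions 1 and 2, if $K\ge4\log(6/\delta)$, then
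$$\mathbb P\bigl(\log Q(1/p)\in I(p)\text{ for all }p\in(0,1)\bigr)\ge1-\delta .$$

*Proof.* The event $\mathcal A$ fails with probability at most $\delta/6$. The probability that $T_j\notin\mathcal T_j$ for some $j\ge2$ is at most $\delta/3$. Since $\{\hat\jmath=j\}\in\mathcal F_j$, the spacings $\tau_{j-1},\dots,\tau_{j-r}$ keep their law given $\hat\jmath=j$. So one of them leaves its interval with probability at most $\delta/2$. Outside these three events, $t_i=T_{\hat\jmath-i}$ is admissible and Lemma 3 applies. $\square$

Theorem 2 does not use (1.1). It also covers, for instance, Weibull tails, for which $\phi(s)=c\log s$.

To describe the length we return to (1.1) and define the oracle
$$k^*=\max\bigl\{k\in\mathcal K:\ g(\log(n/k))\le\gamma/\sqrt k\bigr\},\qquad W^*(p)=\frac{\gamma}{\sqrt{k^*}}\Bigl(\log\frac{k^*}{np}\Bigr)^r,$$
with $k^*=0$ if the set is empty. The oracle of Lederer et al. (2025) compares the standard deviation with the bias. This one compares it with a derivative of the bias.

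**Condition 3 (Bounded slope).** $\Lambda^{-1}\le\phi'/\gamma\le\Lambda$ on $(\underline s,\infty)$, for some $\Lambda\ge1$.

The procedure does not use $\Lambda$. By Lemma 1, the condition holds with $\Lambda=2$ once $\underline s$ is large.

**Theorem 3 (Length of the intervals).** Assume (1.1) and Conditions 1–3, and let $\alpha\in(0,1)$. There are constants $k_0$ and $C$, depending only on $r,\delta,\alpha,\Lambda$, with the following property. If $k^*\ge k_0$, then with probability at least $1-\alpha$ we have $k^*/C\le\hat k\le Ck^*$ and
$$I(p)\subset\bigl[\log Q(1/p)-CW^*(p),\ \log Q(1/p)+CW^*(p)\bigr]\quad\text{for all }p\le1/n .$$

The proof is in Appendix A.2.

**Remark 2 (Adaptation of the length).** Take $r=2$ and $K$ of order $n/\log n$. If $|b(t)|=O(t^\rho)$, then $g(s)\le|b(e^{s-1})|=O(e^{\rho s})$. The length is then $O_{\mathbb P}\bigl(\log^2(1/p)\,n^{-|\rho|/(1+2|\rho|)}\bigr)$. For $Q(t)=t^\gamma(\log t)^c$ we have $k^*\asymp(\log n)^4$. The same interval remains valid, and it shrinks whenever $\log(1/(np))=o(\log n)$.

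### 4.3 Lower bounds at each distribution

**Theorem 4 (Optimality).** Let $F$ satisfy (1.1) and Conditions 1–3 with $r=2$, and suppose that $4\le k^*<K$. Let $\mathcal C$ be the class of laws that satisfy (1.1) and Condition 1 with $r=2$ and the same $\underline s$.

(a) There is $F_1\in\mathcal C$, whose von Mises function satisfies $|b_1|\le|b|$ on $(e^{\underline s},\infty)$, such that every estimator $\tilde\gamma$ satisfies
$$\max\{\mathcal R_F(\tilde\gamma),\mathcal R_{F_1}(\tilde\gamma)\}\ge c\Bigl(\frac1{k^*}+\frac{b(n/k^*)^2}{\gamma^2}\Bigr)\ge c'\min_{k<K}\mathcal R_F(\hat\gamma(k)).$$
The constants $c,c'>0$ depend only on $\Lambda$.

(b) Let $\delta<1/3$, $p\le1/n$ and $\log(k^*/(np))\le\sqrt{k^*}$. Consider any interval for $\log Q(1/p)$ with coverage at least $1-\delta$ throughout $\mathcal C$. Under $F$, its length is at least $cW^*(p)$ with probability at least $1-3\delta$. The constant $c>0$ depends only on $\Lambda$ and $\delta$.

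The proof is in Appendix A.3.

**Remark 3 (Interpretation).** By (a), no estimator can improve on the best Hill estimator at $F$ by more than a constant factor, and keep this accuracy at a law that is closer to Pareto than $F$. Taking $b(t)=C_0\gamma t^\rho/2$ shows that the rate in Corollary 1 is minimax within the shape-restricted class.

When $\log(k^*/(np))=\sqrt{k^*}$, the two laws used to prove (b) have tail indices that differ by at least $c\gamma$. Honest intervals for $\gamma$ over $\mathcal C$ therefore cannot shrink at $F$. The error of an extreme quantile can be certified from the data, although the error of the tail index cannot.

### 4.4 The range of extrapolation

Let $\mathcal M_r$ be the class of laws that satisfy (1.1) and Condition 1 for some unspecified $\underline s$. Let $\mathcal H$ be the class of laws that satisfy (1.1) and for which $\phi$ lies in a Hardy field. A sequence $p_n\le1/n$ is *reachable* over a class if there are estimators $\hat q_n$ such that $\hat q_n/Q(1/p_n)\to1$ in probability under every fixed law of the class.

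**Theorem 5 (Exact range).** Let $p_n\le1/n$ and $h_n=\log(1/(np_n))$.

(a) For $r\ge2$, the sequence $p_n$ is reachable over $\mathcal M_r$ if and only if $h_n=O\bigl((\log n)^{1-1/r}\bigr)$.

(b) It is reachable over $\mathcal H$ if and only if $h_n=O\bigl((\log n)^{1-\varepsilon}\bigr)$ for some $\varepsilon>0$.

Both conditions remain necessary when $\gamma$ is known.

The proof is in Appendix A.4. The range is attained by the midpoint of $I(p_n)$, with $r$ large enough in case (b). Thus a convex von Mises function allows extrapolation down to $p_n=n^{-1}\exp(-C\sqrt{\log n})$ for every $C$, and in general no further. The level $n^{-1-\varepsilon}$ is not reachable even over $\mathcal H$.

## 5 Discussion

A second-order condition says how fast the tail approaches a power law. The results above show that much of its role can be played by a condition on the manner of the approach. When the von Mises function is convex or concave on the logarithmic scale, the data locate the best $k$ at a constant cost and provide their own error bounds for extreme quantiles.

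There are limitations. The condition is stronger than regular variation. In finite samples the user must supply an upper end $K$ for the grid, although the bounds do not deteriorate as $K$ grows within Condition 2. Optimality at each distribution is proved only for $r=2$. The constants have not been optimized, and we report no simulations.

## Appendix (Proofs)

### A.1 Proof of Proposition 1

Let $a=\frac12\log n$ and $v^2=\log n/(4\sqrt n)$. Under $F_0$, let $\log X$ have hazard rate $1$ on $(0,\infty)$. Under $F_1$, let it have hazard rate $1$ on $(0,a)$ and $1+v$ beyond. Both functions $\phi$ are concave, and the tail indices are $1$ and $1/(1+v)$.

The best Hill risk is at most $1/(n-1)$ under $F_0$. Under $F_1$ it is at most $Cn^{-1/2}$: take $k=\lfloor\sqrt n/4\rfloor$ and note that $\mathbb P(Y_{(k+1)}\le a)\le e^{-\sqrt n/8}$.

If $\mathcal R_{F_0}(\tilde\gamma)\ge\log n/n$, we are done. Otherwise the event $B=\{|\tilde\gamma-1|\ge v/4\}$ satisfies $\mathbb P_0(B)\le64/\sqrt n$. The likelihood ratio of the two samples has second moment
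$$\Bigl(1+\frac{e^{-a}v^2}{1+2v}\Bigr)^n\le n^{1/4}$$
under $F_0$. By the Cauchy–Schwarz inequality, $\mathbb P_1(B)\le8n^{-1/8}$. Off $B$ we have $|(1+v)\tilde\gamma-1|\ge v/2$. For large $n$, therefore, $\mathcal R_{F_1}(\tilde\gamma)\ge v^2/8=\log n/(32\sqrt n)$. $\square$

### A.2 Proof of Theorem 3

Write $k^*=2^l$, $\sigma=2^{-l/2}$ and $w_j=(1+|j-l|)2^{-j/2}$. By Lemma 2(a) and Chebyshev's inequality, there is $M=M(\alpha)$ such that
$$\mathcal E=\{|T_j-s_j|\le Mw_j\text{ for all }0\le j\le J\}$$
has probability at least $1-\alpha/2$.

Let $\varepsilon=(2^{r+1}r\Lambda^2)^{-1}$, and choose an integer $m_0>r$ with $2^{m_0/2}\ge2\Lambda$. The variables $\eta_j$ are independent when their indices are $r$ apart. By Lemma 2(b), there is $m=m(r,\alpha,\Lambda)$ such that
$$\mathcal E'=\{\eta_j\le\varepsilon2^{-j/2}\text{ for some }l-m\le j\le l-m_0\}$$
has probability at least $1-\alpha/2$.

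Take $k_0$ so large that $l-m\ge r$ and $Mw_j\le1/10$ for all $j\ge l-m-r$. We work on $\mathcal E\cap\mathcal E'$. Since $s_J\ge\underline s+\lambda$, we have $T_J>\underline s$. By Condition 3,
$$|D_j-\Delta_\lambda^r\phi(T_{j+r})|\le2^rr\Lambda\gamma\,\eta_j.\tag{A.1}$$

*Step 1: $\hat\jmath$ is not too small.* Take $j$ as in $\mathcal E'$. Then $T_{j+r}\ge T_{l-1}\ge s_l$, so $g(T_{j+r})\le\gamma\sigma$. By (2.1) and (A.1),
$$|D_j|\le\gamma\sigma+2^rr\Lambda\gamma\varepsilon2^{-j/2}\le\gamma2^{-j/2}/\Lambda .$$
Also $A_j\ge r(\lambda-\eta_j)\gamma/\Lambda\ge\gamma/\Lambda$. So level $j$ is accepted. Hence $\hat\jmath\ge l-m$, and $\hat\jmath$ is an accepted level.

*Step 2: $\hat\jmath$ is not too large.* From now on $j=\hat\jmath$. On $\mathcal E$ we have $A_j\le C\gamma$ and $\eta_j\le Cw_j$. Then (2.2), Lemma 2(c), (A.1) and (2.1) give
$$g(T_{j+r}+r\lambda/2)\le C\gamma w_j .$$
The argument of $g$ is at most $s_j-\lambda+1/10$, which is smaller than both $s_j$ and $T_j$. So $g(s_j)$ and $g(T_j)$ are at most $C\gamma w_j$.

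If $j>l$, the definition of $k^*$ gives $g(s_j)\ge g(s_{l+1})>\gamma\sigma/\sqrt2$. Thus $(1+j-l)2^{-(j-l)/2}\ge c$, which forces $j-l\le C$. We conclude that $|j-l|\le C$, which is the claim on $\hat k$, and that $g(T_j)\le C\gamma\sigma$.

*Step 3: extrapolation.* Let $x=\log(1/p)\ge\log n$ and $H=x-s_l=\log(k^*/(np))$, so that $H\ge l\lambda$. By Lemma 2(a) and Chebyshev's inequality, $\mathcal T_j$ lies within $Cl\sigma$ of $s_j$. Likewise $\mathcal S_{j-1},\dots,\mathcal S_{j-r}$ lie within $C\sigma$ of $\lambda$. For $k_0$ large, it follows that $x\ge\max\mathcal T_j$, and that consecutive admissible nodes are between $1/2$ and $1$ apart.

Let $t$ be admissible. Put $\xi=t_0-T_j$, $t_i'=t_i-\xi$ and $z=x-\xi$. Then
$$|\xi|\le Cl\sigma,\qquad t_0'=T_j\le z,\qquad|t_i'-T_{j-i}|\le C\sigma,\qquad|z-t_i'|\le CH .$$
We have $P_t(x)=P_{t'}(z)$. The polynomial $P_{t'}$ takes at $t_i'$ the value $\phi(T_{j-i})$, which is within $C\gamma\sigma$ of $\phi(t_i')$. Let $\Pi$ interpolate $\phi$ at the nodes $t'$. Lagrange's formula, Lemma 3 and Condition 3 give, respectively,
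$$|P_{t'}(z)-\Pi(z)|\le C\gamma\sigma H^r,\qquad|\Pi(z)-\phi(z)|\le C\gamma\sigma H^r,\qquad|\phi(z)-\phi(x)|\le C\gamma\sigma H .$$
Hence $|P_t(x)-\phi(x)|\le CW^*(p)$. The same argument applies to $\tilde P_t$. $\square$

### A.3 Proof of Theorem 4

*The alternatives.* Write $k^*=2^l$, $\nu=\gamma(2k^*)^{-1/2}$ and $a=s_{l+1}-1/2$. Since $k^*<K$, we have $a\ge\underline s+\lambda-1/2$, and $g>\nu$ on $(\underline s,s_{l+1}]$. Condition 3 gives $\int_{\underline s}^\infty g\le\Lambda\gamma$. As $g$ is non-increasing, it follows that $g(a)\le6\Lambda\gamma$.

For $\varepsilon\in(0,1)$ and $x=\log(1/p)$ define
$$g_1=g-\varepsilon\min(g,\nu)\mathbf 1_{[a,\infty)},\qquad g_2=g_1+\varepsilon\nu\mathbf 1_{[a,x)} .$$
Part (a) uses only $g_1$. Both functions are non-negative, non-increasing and tend to $0$; for $g_2$, note that $g_2(a)=g(a)$. Let $\phi_i$ agree with $\phi$ up to $a$, and continue it in a $C^1$ manner by $\phi_i''=\pm g_i$, with the sign of $\phi''$.

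Put $\psi=\phi_i-\phi$ and $u=s-a\ge0$. The assumption on $p$ gives $\nu(x-a)\le3\gamma$. Hence
$$|\psi'(s)|\le\varepsilon\min\{\nu u,(\Lambda+3)\gamma\}.\tag{A.2}$$
For $\varepsilon$ small in terms of $\Lambda$, the derivative $\phi_i'$ is at least $\gamma/(2\Lambda)$, and it converges to some $\gamma_i\in[\gamma/2,3\gamma/2]$. So $\phi_i$ defines a law $F_i\in\mathcal C$.

*Statistical distance.* Let $\chi=\phi^{-1}\circ\phi_i$ on $[a,\infty)$, and let $\chi$ be the identity below $a$. Then $|\chi(s)-s|\le\Lambda|\psi(s)|/\gamma$ and $\chi'(s)=\phi_i'(s)/\phi'(\chi(s))$. By (A.2) and the bound on $g(a)$, for $\varepsilon$ small,
$$|\chi(s)-s|\le u/4,\qquad|\chi(s)-s|+|\chi'(s)-1|\le C\varepsilon(\nu/\gamma)(u+u^2).$$
Let $Y$ be standard exponential. Then $\log X$ is distributed as $\phi_i(Y)$ under $F_i$, and as $\phi_i(\chi^{-1}(Y))$ under $F$. The density of $\chi^{-1}(Y)$ is $e^{-\chi}\chi'$. So the squared Hellinger distance between $F$ and $F_i$ is at most
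$$\int_a^\infty e^{-s}\Bigl(1-e^{-(\chi(s)-s)/2}\sqrt{\chi'(s)}\Bigr)^2ds\le\frac{C\varepsilon^2e^{-a}}{k^*}\int_0^\infty e^{-3u/4}(u+u^2)^2du\le\frac{C\varepsilon^2}n .$$
The total variation distance between the two samples is therefore at most $C\varepsilon$.

*Part (a).* Since $g_1\le g$, we have $|b_1|\le|b|$. Moreover $\min(g,\nu)=\nu$ on $[a,s_{l+1}]$, and $\min(g,\nu)\ge g/\sqrt2$ on $[s_l,\infty)$. Hence
$$d=|\gamma_1-\gamma|=\varepsilon\int_a^\infty\min(g,\nu)\ge\varepsilon\bigl(\nu/2+|b(n/k^*)|/\sqrt2\bigr).$$
Fix $\varepsilon$ so that the total variation distance is at most $1/2$. Under one of the two laws, $\tilde\gamma$ then misses the tail index by at least $d/2$ with probability at least $1/4$. Its risk there is at least $(d/(3\gamma))^2/4$. This proves the first inequality, and the second is (3.5).

*Part (b).* Fix $\varepsilon$ so that both total variation distances are at most $\delta/2$. Under $F$, the interval then contains both $\phi_1(x)$ and $\phi_2(x)$ with probability at least $1-3\delta$. These two values differ by $\varepsilon\nu(x-a)^2/2\ge cW^*(p)$. $\square$

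### A.4 Proof of Theorem 5

*Sufficiency.* Let $F\in\mathcal M_r$ and $h_n=O((\log n)^{1-1/r})$. Take $K$ to be the largest power of two below $n/\log n$. After enlarging $\underline s$, Conditions 1–3 hold with $\Lambda=2$ for all large $n$.

By Lemma 1, $g(\frac12\log n)=o((\log n)^{1-r})$. So there are powers of two $k_n\le(\log n)^{2r}$ such that
$$k_n/(\log n)^{2r-2}\to\infty,\qquad\sqrt{k_n}\,g(\tfrac12\log n)\to0 .$$
Then $k^*\ge k_n$ for large $n$. The function $k\mapsto(h_n+\log k)^r/\sqrt k$ decreases for $k\ge e^{2r}$, so
$$W^*(p_n)\le\gamma(h_n+\log k_n)^r/\sqrt{k_n}\to0 .$$
Theorem 3 applies for every $\alpha$. Hence the exponential of the midpoint of $I(p_n)$ is consistent; its value when $I(p_n)=\mathbb R$ is immaterial. Since $\mathcal H\subset\mathcal M_r$ for all $r$, sufficiency in (b) follows too.

*Necessity: a reduction.* Along a subsequence $n_m$, write $h_m$ for $h_{n_m}$, and put $x_m=\log n_m+h_m$ and $t_m=x_m-h_m/2$. Suppose that $h_m\to\infty$. Suppose also that the class contains a measurable family $(\phi_\omega)$, indexed by $\omega\in\{0,1\}^{\mathbb N}$, with the following property:

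(∗) Switching $\omega_m$ leaves $\phi_\omega$ unchanged on $(0,t_m]$ and moves $\phi_\omega(x_m)$ by at least $2$.

Generate all samples from the same exponential variables. Switching $\omega_m$ then changes the sample of size $n_m$ with probability at most $n_me^{-t_m}=e^{-h_m/2}$. For given estimators let
$$\pi_m(\omega)=\mathbb P_\omega\bigl(|\log\hat q_{n_m}-\phi_\omega(x_m)|\ge1\bigr).$$
If the $\omega_m$ are independent fair coins, then $\mathbb E\pi_m\ge(1-e^{-h_m/2})/2$. By dominated convergence, $\pi_m(\omega)$ cannot tend to $0$ for every $\omega$. So $p_n$ is not reachable. It remains to construct such families with a prescribed $\gamma$.

We use one observation. For $0<\epsilon<1$, if $h_n/(\log n)^{1-\epsilon}$ is unbounded, then so is $h_n/(\log n+h_n)^{1-\epsilon}$. To see this, treat the cases $h_n\le\log n$ and $h_n>\log n$ separately.

*Necessity in (a).* If the condition fails, choose the subsequence so that $t_m\ge1$ and $h_m^r\ge2^{m+r+1}x_m^{r-1}$. For $e\in\{0,1\}$ put
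$$f_{m,e}(s)=\sum_{\substack{0\le i\le r+1\\ i\equiv e\ (\mathrm{mod}\ 2)}}\binom{r+1}i\bigl((i+1)t_m-s\bigr)_+^r .$$
A difference of order $r+1$ annihilates polynomials of degree $r$. So $f_{m,0}=f_{m,1}$ on $[0,t_m]$, and $|f_{m,0}(s)-f_{m,1}(s)|=(s-t_m)^r$ on $[t_m,2t_m]$. The latter interval contains $x_m$. Define
$$\phi_\omega(s)=\gamma s+\sum_{m\ge1}2^{-m}t_m^{1-r}\bigl(f_{m,\omega_m}(0)-f_{m,\omega_m}(s)\bigr).$$
The $m$th term is non-decreasing. Its derivatives of orders $1,\dots,r-1$ are bounded by $C2^{-m}$ and vanish for large $s$. Its derivative of order $r-1$ is $(-1)^r$ times a convex function. Hence $\phi_\omega'\ge\gamma$, $\phi_\omega'\to\gamma$, and $\phi_\omega$ defines a law in $\mathcal M_r$. Switching $\omega_m$ moves $\phi_\omega(x_m)$ by $2^{-m}t_m^{1-r}(h_m/2)^r\ge2$. So (∗) holds.

*Necessity in (b).* If the condition fails, choose the subsequence so that $h_m\ge x_m^{1-1/(m+1)}$ and $x_{m+1}\ge4x_m$. Let $\zeta$ be a smooth function supported in $[-1/2,1/2]$ with $\zeta(0)=2$, and put
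$$w_\omega(s)=\sum_m\omega_m\,\zeta\bigl((s-x_m)/h_m\bigr).$$
The terms have disjoint supports, contained in $[x_m/2,3x_m/2]$. For each fixed $i\ge0$, uniformly in $\omega$,
$$s^iw_\omega^{(i)}(s)=O(s^{1/2}).\tag{A.3}$$

We add these bumps to a function that satisfies no algebraic differential equation, a device familiar from the theory of Hardy fields (cf. Boshernitzan, 1986). Let $U(z)=\sum_{i\ge0}z^{2^i}$ for $|z|<1$. By Mahler (1930), no non-zero polynomial in $z,U,U',U'',\dots$ vanishes identically. With $z=1/\log s$, define
$$\phi_\omega(s)=\gamma s+s\,U(z)+w_\omega(s)$$
for large $s$. By (A.3), $\phi_\omega'\to\gamma$ uniformly in $\omega$. Fix a level beyond which $\phi_\omega'\ge\gamma/2$, discard the bumps that begin before it, and extend $\phi_\omega$ below it with slope $\gamma$. The resulting laws satisfy (1.1) and (∗). It remains to show that they lie in $\mathcal H$.

Let $\partial=d/dz=-s(\log s)^2\,d/ds$ and $v=U(z)+w_\omega(s)/s$. By (A.3), $\partial^iv=U^{(i)}(z)+O(s^{-1/3})$ for each $i$. Consider a non-zero real polynomial expression
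$$\sum_{i=0}^ds^i\,P_i(z,v,\partial v,\partial^2v,\dots),\qquad P_d\ne0 .$$
The function $P_d(z,U,U',\dots)$ is analytic at $0$ and not identically zero. It is therefore asymptotic to $cz^N$ for some $c\ne0$ and $N\ge0$. All the $P_i$ remain bounded, so the whole expression is asymptotic to $cs^d(\log s)^{-N}$. In particular it is ultimately non-zero.

The quotients of such expressions thus form a field of germs. This field is closed under $d/ds=-z^2s^{-1}\partial$, so it is a Hardy field. It contains $\phi_\omega=s(\gamma+v)$. $\square$
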